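\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_\theta}
\newcommand{\Vt}{\mathbb{V}_\theta}
\newcommand{\Cov}{\mathrm{Cov}_\theta}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QWAIC}{\mathrm{QWAIC}}

\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{A short proof that QWAIC is asymptotically unbiased\\ for quantum singular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

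\begin{abstract}
Expressive models of quantum states are often singular, so the Gaussian asymptotics behind the usual model selection criteria do not apply to them. For such models, Yano, Maeda and Yamamoto introduced the quantum widely applicable information criterion (QWAIC). Their main theorem says that it estimates the quantum generalization loss with bias $o(1/n)$, and their argument uses resolution of singularities and limits of empirical processes. We prove the theorem with Hoeffding's inequality, Taylor's formula and the deletion of one measurement outcome. The proof treats regular and singular models together, bounds the bias by $O((\log n/n)^{3/2})$, and uses none of the original assumptions on the quantum relative entropy. As a complement, we derive the separate expansions of the generalization and training losses, in which one coefficient must be corrected when the states of the model do not commute.
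\end{abstract}

\section{Introduction}

A statistical model fits the data it was trained on better than it fits new data, and an information criterion estimates the gap. For regular models the gap can be read off from a quadratic approximation of the likelihood, which leads to Akaike's criterion \cite{Akaike}. Mixtures and neural networks are singular and admit no such approximation. Watanabe's singular learning theory \cite{W09,W18} replaces the quadratic form by a monomial, obtained by resolving the singularities of the Kullback--Leibler (KL) divergence. One of its results is the asymptotic unbiasedness of the criterion WAIC.

The same problem arises in quantum state estimation, where the natural loss is the quantum relative entropy. Yano and Yamamoto \cite{YY} treated regular models. Yano, Maeda and Yamamoto \cite{YMY} then used classical shadows \cite{HKP} to define QWAIC for singular models. To show that it is asymptotically unbiased \cite[Theorem III.4]{YMY}, they expand the generalization and training losses separately. This takes matrix cumulants, a simultaneous resolution of two divergences, a renormalized posterior, two limiting Gaussian processes and Gaussian integration by parts. The regular case has its own proof.

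In classical statistics there is a second route, through cross-validation. Deleting an observation amounts to reweighting the posterior \cite{GDC}, and Watanabe \cite{W10} used this to compare WAIC with the leave-one-out loss. The work closest to ours is that of Iba and Yano \cite{IY}, who expand the deletion to first order and obtain a posterior covariance criterion for general losses. QWAIC is their plug-in criterion with the density matrix as the parameter. Their theorem assumes that the third-order remainder is negligible and that the expected losses at sample sizes $n-1$ and $n$ are close enough. For singular models they refer to Watanabe's theory for the required orders. Kariya's recent study of the insertion of one observation \cite{Kariya} likewise takes its general remainder bound from \cite{W10}.

This paper follows the second route and proves everything that it needs. Two observations make this short. First, we delete an outcome inside the \emph{difference} of the two losses, where its snapshot appears centered. The leave-one-out term then has mean exactly zero, as in stability arguments \cite{BE}, and losses at different sample sizes never have to be compared. Second, every remaining error is of third order, so a contraction rate that loses a logarithm is enough. Such a rate follows from the standard prior mass argument \cite{GGV,KV}, applied in the space of density matrices, where the singularities of the parametrization play no role.

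Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:main} states the results with proof sketches. Section \ref{sec:ex} works out a qubit model, and Section \ref{sec:concl} lists open questions. Appendix \ref{app:ass} gives the assumptions, Appendix \ref{app:tools} the tools, and Appendix \ref{app:proof} the complete proofs. The proof of the main theorem consists of Proposition \ref{prop:ass} and Appendices \ref{app:elem} and \ref{app:unbiased}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian estimation of quantum states}

Let $\rho$ be a state on $\mathbb{C}^D$. Let $\{\Pi_x\}$ be a tomographically complete measurement, so that distinct states have distinct outcome distributions. The outcomes may be discrete or continuous. Absorbing $\Tr\Pi_x$ into the reference measure on the outcomes, we may assume $\Tr\Pi_x=1$. We observe independent outcomes $X_1,\dots,X_n$ with density $q(x)=\Tr(\Pi_x\rho)$. We write $\E$ for the expectation over this sample and $\E_X$ for the expectation over one outcome.

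Each outcome $x$ has a classical snapshot $\hat\rho_x$, the image of a rank-one projector under a fixed linear map \cite{HKP}. Snapshots are Hermitian and uniformly bounded, and $\E_X[\hat\rho_X]=\rho$.

A model is a family of states $\sigma(\theta)$, $\theta\in\Theta\subset\mathbb{R}^d$, with a prior $\pi$. Its likelihood is $p(x|\theta)=\Tr(\Pi_x\sigma(\theta))$. Let $\Et$, $\Vt$ and $\Cov$ denote the posterior mean, variance and covariance, and put $\sigma_B=\Et[\sigma(\theta)]$. Following \cite{YMY}, define
\begin{gather*}
G_n^Q=-\Tr(\rho\log\sigma_B),\qquad T_n^Q=-\frac1n\sum_{i=1}^n\Tr(\hat\rho_{X_i}\log\sigma_B),\\
C_n^Q=\frac1n\sum_{i=1}^n\Cov\big[\log p(X_i|\theta),\,\Tr(\hat\rho_{X_i}\log\sigma(\theta))\big],\qquad \QWAIC=T_n^Q+C_n^Q.
\end{gather*}

\subsection{Quantities from singular learning theory}

Fix a minimizer $\theta_0$ of $\mathrm{KL}(q\,\|\,p(\cdot|\theta))$ and put $\sigma_0=\sigma(\theta_0)$. Define
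\[
f(x,\theta)=\log\frac{p(x|\theta_0)}{p(x|\theta)},\qquad K(\theta)=\E_X[f(X,\theta)],\qquad K_n(\theta)=\frac1n\sum_{i=1}^nf(X_i,\theta).
\]
The posterior is proportional to $e^{-nK_n}d\pi$.

The remaining notation concerns only the complementary expansions. Let
\[
K^Q(\theta)=\Tr\big(\rho(\log\sigma_0-\log\sigma(\theta))\big).
\]
The real log canonical threshold $\lambda$ is the exponent in $\int e^{-sK}d\pi=s^{-\lambda+o(1)}$ as $s\to\infty$. The singular fluctuation is $\nu=\lim\frac n2\E\,\E_X\Vt[f(X,\theta)]$. In regular models, $J$ and $J^Q$ are the Hessians of $K$ and $K^Q$ at $\theta_0$, and $I$ is the covariance matrix of the score $\nabla_\theta\log p(X|\theta_0)$.

\section{Main results}\label{sec:main}

\subsection{Asymptotic unbiasedness of QWAIC}

\begin{mainthm}[Main theorem; informal version of Theorem \ref{thm:unbiased}]\label{main:1}
Under the assumptions of \cite{YMY}, for regular and singular models alike,
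\[
\E[G_n^Q]=\E[\QWAIC]+O\Big(\Big(\frac{\log n}{n}\Big)^{3/2}\Big).
\]
In particular, the bias of $\QWAIC$ is $o(1/n)$.
\end{mainthm}

\begin{proof}[Proof sketch]
Let $\sigma_B^{(i)}$ be the Bayesian mean computed without $X_i$. It is independent of $\hat\rho_{X_i}-\rho$, so
\[
\E[G_n^Q-T_n^Q]=\frac1n\sum_{i=1}^n\E\Tr\big((\hat\rho_{X_i}-\rho)(\log\sigma_B-\log\sigma_B^{(i)})\big).
\]
Up to third order, the difference of logarithms is $\Cov[\log p(X_i|\theta),\log\sigma(\theta)]$. Its pairing with $\hat\rho_{X_i}$ gives $C_n^Q$. Its pairing with $\rho$ averages to a covariance with $K_n$, which is again of third order. Finally, the posterior keeps $\sigma(\theta)$ within $O(\sqrt{\log n/n})$ of $\sigma_0$.
\end{proof}

This contains both formal versions of the theorem in \cite[Theorems D.11 and D.21]{YMY}. The proof assumes nothing about $K^Q$. It therefore also covers misspecified models in which the KL divergence and the quantum relative entropy have different minimizers, a case excluded in \cite{YMY}.

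\subsection{Asymptotic behaviors of $G_n^Q$ and $T_n^Q$}

Theorem \ref{main:1} does not need the separate expansions of the two losses. For completeness we derive them as well. Let $\log'$ and $\log''$ be the derivatives of the matrix logarithm, and put
\[
L=\log'(\sigma_0),\qquad B(A)=-\Tr\big(\rho\,\log''(\sigma_0)[A,A]\big).
\]

\begin{mainthm}[Expansions; informal version of Theorem \ref{thm:exp}]\label{main:2}
Under the assumptions of \cite{YMY}, the limit $\nu$ and the limits
\[
r_{CQ}=\lim\frac{\E\,\Et[K^Q]}{\E\,\Et[K]}>0,\qquad \tilde\nu^Q=\lim\frac n2\E\,\Et[B(\sigma(\theta)-\sigma_B)],\qquad \chi^Q=\lim\frac n2\E[C_n^Q]
\]
exist, and
\begin{align}
\E[G_n^Q]&=-\Tr(\rho\log\sigma_0)+\frac{r_{CQ}(\lambda+\nu)-\tilde\nu^Q}{n}+o\Big(\frac1n\Big),\label{eq:G}\\
\E[T_n^Q]&=-\Tr(\rho\log\sigma_0)+\frac{r_{CQ}(\lambda+\nu)-2\chi^Q-\tilde\nu^Q}{n}+o\Big(\frac1n\Big).\label{eq:T}
\end{align}
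For regular models, let $\tilde I^Q$ be the matrix of the quadratic form $h\mapsto B(\partial_h\sigma(\theta_0))$. Then
\begin{equation}\label{eq:reg}
r_{CQ}(\lambda+\nu)=\tfrac12\Tr(J^QJ^{-1})+\tfrac12\Tr(J^QJ^{-1}IJ^{-1}),\qquad \tilde\nu^Q=\tfrac12\Tr(\tilde I^QJ^{-1}).
\end{equation}
\end{mainthm}

\begin{proof}[Proof sketch]
Taylor's formula reduces the expansions to the posterior means of $nK$ and $nK^Q$ and the posterior covariance of $\sqrt n\,\sigma(\theta)$. The posterior is close to $e^{-nK}d\pi$ tilted by one asymptotically Gaussian matrix. The moments of $e^{-nK}d\pi$ converge by the classical asymptotics of Laplace integrals. That classical result rests on resolution of singularities, and it is used nowhere in Theorem \ref{main:1}.
\end{proof}

These are the formulas of \cite[Theorems III.2 and III.3]{YMY} with one change. Their coefficient $\nu^Q$ is obtained by using $\Tr(\rho(LA)^2)$ in place of $B(A)$. The two coefficients agree when the states of the model commute. In general the change is necessary, as the next section shows.

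\section{A concrete example}\label{sec:ex}

\begin{ex}[A rotating qubit]
Let $\mathsf X$ and $\mathsf Z$ be Pauli matrices, fix $0<r<1$, and take
\[
\sigma(\theta)=\tfrac12\big(\id+r\cos\theta\,\mathsf Z+r\sin\theta\,\mathsf X\big),\qquad \theta\in[-1,1],\qquad \rho=\sigma(0).
\]
Use the uniform prior and the six-outcome Pauli measurement. This model is regular. With $b=\operatorname{artanh}r$, the matrix $\log\sigma(\theta)$ is $b(\cos\theta\,\mathsf Z+\sin\theta\,\mathsf X)$ plus a constant. Hence $K^Q=rb(1-\cos\theta)$, and
\[
I=J=r^2/3,\qquad J^Q=\tilde I^Q=rb,\qquad \Tr\big(\rho(\partial_\theta\log\sigma(0))^2\big)=b^2 .
\]
For the quantum relative entropy $D(\rho\|\sigma_B)=G_n^Q+\Tr(\rho\log\rho)$, Theorem \ref{main:2} gives
\[
n\,\E\,D(\rho\|\sigma_B)\to\frac{3b}{2r}.
\]
The formula of \cite[Theorem III.2]{YMY} gives $3b(2r-b)/(2r^2)$ instead. This is negative for $r$ close to $1$, which is impossible for a relative entropy. At $r=\cos^2(\pi/32)$, the value in the simulations of \cite{YMY}, the two numbers are about $4.04$ and $-2.80$. Adding a redundant parameter makes the model singular without changing the losses, so the singular formula needs the same correction.
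\end{ex}

\begin{rem}
The discrepancy comes from the cumulant bound in \cite[Lemma D.4]{YMY}. Put $H=\Et[\log\sigma(\theta)]$ and $Y=\log\sigma(\theta)-H$. The third derivative of $\log\Et[\sigma(\theta)^\alpha]$ at $\alpha=0$ is
\[
\Et[Y^3]-\tfrac12\Et\big[\,[Y,[Y,H]]\,\big].
\]
In the example the commutator term has order $1/n$, whereas the argument there requires order $n^{-3/2}$. The resulting error is the same for both losses and cancels in their difference, so the statement about QWAIC is unaffected.
\end{rem}

\section{Conclusion and open questions}\label{sec:concl}

The asymptotic unbiasedness of QWAIC follows from a rough contraction rate and the effect of deleting one outcome. The geometry of the singularities enters only when each loss is expanded separately.

Two questions remain. Our constants depend on the smallest eigenvalues of the states, so the proof says nothing about models that contain pure states. We also do not know whether the logarithm in Theorem \ref{main:1} can be removed under the weak hypotheses (H1)--(H3) below.

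\appendix
\numberwithin{equation}{section}

\section{Assumptions and fundamental conditions}\label{app:ass}

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$, $i$, $x$, $\theta$ or the data. Throughout, $n$ is large.

\subsection{The assumptions of Yano, Maeda and Yamamoto}

The standing conditions are the following.
\begin{itemize}
\item[(F)] The states $\rho$ and $\sigma(\theta)$ have full rank, $\Theta$ is compact and semi-analytic, and $\sigma$ is analytic.
\item[(P)] The prior has density $\varphi_1\varphi_2$ on $\Theta$, with $\varphi_1\ge0$ analytic and $\varphi_2>0$ smooth. Its support contains $\theta_0$.
\end{itemize}
In \cite{YMY}, analyticity is required of $\Tr(\hat\rho_x\log\sigma(\theta))$. This is equivalent, because the snapshots span the Hermitian matrices. Condition (P) is not written out in \cite{YMY}. It is the convention of Watanabe's theory \cite{W09}, on which their proofs rely, and its last clause is what makes $\lambda$ finite.

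In addition, \cite{YMY} assumes either (R1) and (R2), or (S1) and (S2).
\begin{itemize}
\item[(R1)] The KL divergence and the quantum relative entropy from the truth to the model each have a unique minimizer, which is an interior point with positive definite Hessian.
\item[(R2)] These two minimizers coincide.
\item[(S1)] $\E_X[f(X,\theta)^2]\le CK(\theta)$ on $\Theta$, and the analogous inequality holds for the quantum log-likelihood ratio.
\item[(S2)] $K$ and $K^Q$ vanish to the same orders on a common resolution. By compactness, this means $cK\le K^Q\le CK$.
\end{itemize}
In (S2) we take $K$ and $K^Q$ to be the mean log-likelihood ratios, as the proofs in \cite{YMY} do. The main theorem does not use (S2).

\subsection{The assumptions used here}

The main theorem needs only three properties.
\begin{itemize}
\item[(H1)] $\rho$ has full rank, $\sigma$ is measurable, and $\sigma(\theta)\ge\eta\id$ for some $\eta>0$ and all $\theta$.
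\item[(H2)] $\E_X[f(X,\theta)^2]\le CK(\theta)$ for all $\theta$.
\item[(H3)] $\pi(K\le1/n)\ge n^{-a}$ for some $a$ and all large $n$.
\end{itemize}

\begin{prop}\label{prop:ass}
Conditions (F) and (P), together with either (R1) or (S1), imply (H1)--(H3).
\end{prop}

\begin{proof}
Compactness gives (H1), and then $|f(x,\theta)|\le C|\theta-\theta_0|$. Condition (H2) is part of (S1). Under (R1), it follows from $K\ge c|\theta-\theta_0|^2$.

Since $K\le C|\theta-\theta_0|$, condition (H3) holds if the ball of radius $t$ about $\theta_0$ has prior mass at least a power of $t$ for small $t$. This is immediate if $\theta_0$ is an interior point of positive prior density.

In general, near $\theta_0$ the set $\Theta\cap\{\varphi_1>0\}$ is, up to a null set, a finite union of sets $\{h_1>0,\dots,h_l>0\}$ with $h_j$ analytic and $h_1=\varphi_1$. By (P), $\theta_0$ lies in the closure of one of them, say $U$. The curve selection lemma \cite{Loj} says that a point in the closure of a semi-analytic set $U$ is $\gamma(0)$ for an analytic curve $\gamma$ with $\gamma(t)\in U$ for small $t>0$. By analyticity, $h_j(\gamma(t))\ge2ct^N$ for some $N\ge1$ and all $j$. Hence $h_j\ge ct^N$ on a ball of radius $c't^N$ about $\gamma(t)$. This ball lies within $Ct$ of $\theta_0$ and has prior mass at least $c''t^{N(d+1)}$.
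\end{proof}

\section{Mathematical tools}\label{app:tools}

\subsection{Elementary bounds}\label{app:elem}

Assume (H1) and (H2). Give the Hermitian matrices the inner product $A\cdot A'=\Tr(AA')$ and its norm. Put
\[
\Delta=\sigma(\theta)-\sigma_0,\qquad \delta=\|\Delta\|,\qquad m_k=\Et[\delta^k],\qquad \eps_n=\sqrt{\log n/n}.
\]
By H\"older's inequality, $m_jm_k\le m_{j+k}$. So the posterior covariance of an $O(\delta^j)$ function and an $O(\delta^k)$ function is $O(m_{j+k})$.

The set $\mathcal S$ of states $\tau\ge\eta\id$ is compact and convex, and $\eta\le\Tr(\Pi_x\tau)\le1$ on it. Therefore the matrix logarithm and the functions $\ell_x(\tau)=-\log\Tr(\Pi_x\tau)$ have bounded derivatives of each order on $\mathcal S$, uniformly in $x$. Note that $f(x,\theta)=\ell_x(\sigma(\theta))-\ell_x(\sigma_0)$.

\begin{lem}\label{lem:basic}
We have $|f(x,\theta)|\le C\delta$ and $\delta^2\le CK(\theta)$.
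\end{lem}

\begin{proof}
The first bound holds because $\ell_x$ is Lipschitz. For the second, $|f(x,\theta)|\ge|\Tr(\Pi_x\Delta)|$, since $|\log u-\log v|\ge|u-v|$ for $u,v\in(0,1]$. As $q>0$ and the measurement is tomographically complete, $(\E_X[(\Tr\Pi_XA)^2])^{1/2}$ is a norm on the traceless Hermitian matrices $A$. Hence $\delta^2\le C\,\E_X[f^2]$, and (H2) applies.
\end{proof}

\begin{lem}\label{lem:net}
There is an event $\mathcal A_n$ of probability $1-O(n^{-2})$ on which
\[
\sup_{\tau\in\mathcal S}\Big\|\frac1n\sum_{i=1}^n\nabla^k\ell_{X_i}(\tau)-\E_X\nabla^k\ell_X(\tau)\Big\|\le C\eps_n\qquad(k=1,2).
\]
\end{lem}

\begin{proof}
Choose a $1/n$-net of $\mathcal S$ with $O(n^{D^2})$ points. By Hoeffding's inequality, each entry at each net point exceeds $t\eps_n$ in absolute value with probability at most $2n^{-ct^2}$. Take $t$ large and use a union bound. Passing to points off the net costs $O(1/n)$.
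\end{proof}

\subsection{Laplace integrals}

The next result is used only for Theorem \ref{main:2}. As in \cite{W09,Lin}, we now take $\Theta$ to be given by finitely many analytic inequalities. We also assume $\pi(K=0)=0$, which is implicit in the normal crossing form of \cite{YMY}. Under (F), the functions $K$ and $K^Q$ are analytic.

\begin{thm}[{\cite[Theorem 2.10]{Lin}; see also \cite{W09}}]\label{thm:laplace}
Assume (F) and (P), and let $\psi$ be analytic. As $s\to\infty$, the integral $\int\psi\,e^{-sK}d\pi$ has an asymptotic expansion in the functions $s^{-\alpha}(\log s)^j$, where $0\le j<d$ and $\alpha$ runs over a discrete set of positive rationals. In particular,
\[
\Lambda(s):=\int e^{-sK}d\pi\sim c\,s^{-\lambda}(\log s)^{j_0}\quad\text{for some }j_0.
\]
\end{thm}

The reference treats $\psi\ge0$. The general case follows by adding a constant to $\psi$.

\section{Proof of main results}\label{app:proof}

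\subsection{Asymptotic unbiasedness}\label{app:unbiased}

Assume (H1)--(H3).

\begin{lem}[Contraction]\label{lem:contract}
$\E\,\Et[K^2+K_n^2]=O(\eps_n^4)$. Consequently $\E[m_k]=O(\eps_n^k)$ for $1\le k\le4$.
\end{lem}

\begin{proof}
On $\mathcal A_n$, integrate Lemma \ref{lem:net} with $k=1$ along the segment from $\sigma_0$ to $\sigma(\theta)$. Together with $\delta^2\le CK$, this gives
\begin{equation}\label{eq:dev}
|K_n-K|\le C\eps_n\delta\le\tfrac12K+C_1\eps_n^2\qquad\text{for all }\theta.
\end{equation}
On $\{K\le1/n\}$ we thus have $e^{-nK_n}\ge e^{-3/2}n^{-C_1}$, so $\int e^{-nK_n}d\pi\ge e^{-3/2}n^{-C_1-a}$ by (H3). Outside $U_n=\{K\le M\eps_n^2\}$ we have $e^{-nK_n}\le n^{C_1-M/2}$. For a large enough constant $M$, therefore,
\begin{equation}\label{eq:tail}
\text{the posterior mass of }U_n\text{ is at least }1-n^{-2}\text{ on }\mathcal A_n.
\end{equation}
On $\mathcal A_n$ and $U_n$, both $K$ and $K_n$ are $O(\eps_n^2)$ by \eqref{eq:dev}. They are always bounded, so the exceptional sets contribute $O(n^{-2})$. This proves the first claim. The second follows from $\delta^4\le CK^2$ and H\"older's inequality.
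\end{proof}

Let $f_i=f(X_i,\theta)$, and let $\sigma_B^{(i)}$ be the posterior mean of $\sigma(\theta)$ given all outcomes except $X_i$.

\begin{lem}[Deleting one outcome]\label{lem:delete}
For every sample and every $i$,
\[
\log\sigma_B^{(i)}-\log\sigma_B=\Cov[f_i,\log\sigma(\theta)]+O(m_3).
\]
\end{lem}

\begin{proof}
Deleting $X_i$ reweights the posterior by $e^{f_i}$. We have $e^{f_i}=1+f_i+O(\delta^2)$, and $\Et[e^{f_i}]=1+O(m_1)$ is bounded below. Hence
\[
\sigma_B^{(i)}-\sigma_B=\frac{\Cov[e^{f_i},\Delta]}{\Et[e^{f_i}]}=\Cov[f_i,\Delta]+O(m_3).
\]
This difference is $O(m_2)$. Both means therefore lie in $\mathcal S$ within $O(m_1)$ of $\sigma_0$. Integrating $\log'$ along the segment between them, with $L=\log'(\sigma_0)$, gives
\[
\log\sigma_B^{(i)}-\log\sigma_B=L(\sigma_B^{(i)}-\sigma_B)+O(m_1m_2)=\Cov[f_i,L\Delta]+O(m_3).
\]
Finally, $L\Delta=\log\sigma(\theta)-\log\sigma_0+O(\delta^2)$.
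\end{proof}

\begin{thm}\label{thm:unbiased}
Under (H1)--(H3), $\E[G_n^Q]-\E[\QWAIC]=O(\eps_n^3)$.
\end{thm}

\begin{proof}
By definition, $G_n^Q-T_n^Q=\frac1n\sum_i\Tr((\hat\rho_{X_i}-\rho)\log\sigma_B)$. The matrix $\hat\rho_{X_i}-\rho$ is bounded, has mean zero, and is independent of $\sigma_B^{(i)}$. We may therefore subtract $\log\sigma_B^{(i)}$ from $\log\sigma_B$ in the $i$th term without changing the expectation. Lemma \ref{lem:delete} then gives
\begin{align*}
\E[G_n^Q-T_n^Q]&=-\frac1n\sum_{i=1}^n\E\,\Cov\big[f_i,\Tr((\hat\rho_{X_i}-\rho)\log\sigma(\theta))\big]+O(\E[m_3])\\
&=\E[C_n^Q]+\E\,\Cov\big[K_n,\Tr(\rho\log\sigma(\theta))\big]+O(\E[m_3]).
\end{align*}
The second line uses that $-f_i$ and $\log p(X_i|\theta)$ differ by a term independent of $\theta$.

Now $\Tr(\rho\log\sigma(\theta))$ is a constant plus $O(\delta)$. By the Cauchy--Schwarz inequality, the middle term is at most $C(\E\,\Et[K_n^2])^{1/2}(\E[m_2])^{1/2}$ in absolute value. By Lemma \ref{lem:contract}, this and $\E[m_3]$ are both $O(\eps_n^3)$.
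\end{proof}

With Proposition \ref{prop:ass}, this proves Theorem \ref{main:1}.

\subsection{The separate expansions}

\begin{thm}\label{thm:exp}
Assume (F), (P) and the conventions stated before Theorem \ref{thm:laplace}. Assume also either (S1) and (S2), or (R1) and (R2). Then the limits in Theorem \ref{main:2} exist, and \eqref{eq:G} and \eqref{eq:T} hold. If (R1) and (R2) hold and the prior density is positive at $\theta_0$, then \eqref{eq:reg} holds.
\end{thm}

\begin{proof}
Under (R1) and (R2), both $K$ and $K^Q$ are comparable to $|\theta-\theta_0|^2$. So (H1)--(H3) and $cK\le K^Q\le CK$ hold in either case.

\emph{Step 1: reduction to three limits.} Expand $\log\sigma(\theta)$ about $\sigma_B$ and take the posterior mean. The linear term vanishes, and replacing $\log''(\sigma_B)$ by $\log''(\sigma_0)$ costs $O(m_3)$. Thus
\begin{equation}\label{eq:taylor}
G_n^Q=-\Tr(\rho\log\sigma_0)+\Et[K^Q]-\tfrac12\Et[B(\sigma(\theta)-\sigma_B)]+O(m_3).
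\end{equation}
Put $g_x=\nabla\ell_x(\sigma_0)$, and let $\Sigma$ be the covariance matrix of $g_X$. Linearizing both factors in $C_n^Q$ gives
\[
C_n^Q=\Et[Q_n(\sigma(\theta)-\sigma_B)]+O(m_3),\qquad Q_n(A)=-\frac1n\sum_{i=1}^n(g_{X_i}\cdot A)\Tr(\hat\rho_{X_i}LA).
\]
The coefficients of $Q_n$ are within $O(n^{-1/2})$ of their means in $L^2$. Replacing them by their means changes $\E[C_n^Q]$ by $O(n^{-1/2}\eps_n^2)$. Moreover, $f(x,\theta)=(g_x-\E_Xg_X)\cdot\Delta+O(K)$.

Let $\Gamma_n$ be the expected posterior covariance matrix of $\sqrt n\,\Delta$. By Lemma \ref{lem:contract}, if $\Gamma_n\to\Gamma$, then $\tilde\nu^Q$, $\chi^Q$ and $\nu$ exist, and $2\nu=\Tr(\Sigma\Gamma)$. It therefore suffices to prove that $\Gamma_n$ and $n\E\,\Et[K^Q]$ converge and that $n\E\,\Et[K]\to\lambda+\nu$. Then \eqref{eq:taylor} gives \eqref{eq:G}, and Theorem \ref{thm:unbiased} gives \eqref{eq:T}.

\emph{Step 2: a family without data.} For $s\ge1$ and Hermitian $z$, put $W=\sqrt s\,\Delta$. Let $\langle\cdot\rangle_{s,z}$ be the mean under the probability measure proportional to $e^{-sK+z\cdot W}d\pi$. Since $\|W\|^2\le CsK$, we have $|z\cdot W|\le sK/4+C\|z\|^2$. By Jensen's inequality,
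\[
e^{\langle sK\rangle_{s,z}/4}\le\langle e^{sK/4}\rangle_{s,z}\le e^{2C\|z\|^2}\frac{\Lambda(s/2)}{\Lambda(5s/4)}.
\]
The last ratio is bounded by Theorem \ref{thm:laplace}, so
\begin{equation}\label{eq:growth}
\langle sK\rangle_{s,z}\le C(1+\|z\|^2).
\end{equation}

Also $\langle e^{sK/2}\rangle_{s,0}=\Lambda(s/2)/\Lambda(s)$ is bounded. Hence every moment of $(W,sK,sK^Q)$ under $\langle\cdot\rangle_{s,0}$ is bounded. By Theorem \ref{thm:laplace}, such a moment either tends to zero or is asymptotic to a multiple of $s^\beta(\log s)^j$ for some $\beta$ and $j$. Being bounded, it converges.

For a polynomial $P$ in $(W,sK,sK^Q)$, the entire functions $z\mapsto\langle Pe^{z\cdot W}\rangle_{s,0}$ are locally bounded uniformly in $s$, and their Taylor coefficients converge. So they converge locally uniformly. For $P=1$, call the limit $\Phi$. It is positive at Hermitian $z$ by Jensen's inequality. It follows that $\langle P\rangle_{s,z}$ converges locally uniformly in $z$. In particular, the mean and covariance of $W$ tend to $\nabla\log\Phi(z)$ and $\nabla^2\log\Phi(z)$.

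\emph{Step 3: comparison with the posterior.} Take $s=n$ and $Z_n=-n^{-1/2}\sum_i(g_{X_i}-\E_Xg_X)$. On $\mathcal A_n$, Lemma \ref{lem:net} with $k=2$ gives
\[
nK_n=nK-Z_n\cdot W+O(n\eps_n\delta^2).
\]
On $U_n$ the error is $O(n\eps_n^3)$. The function $K-Z_n\cdot W/n$ satisfies \eqref{eq:dev} in place of $K_n$, so \eqref{eq:tail} also holds for $\langle\cdot\rangle_{n,Z_n}$.

The quantities $nK$, $nK^Q$ and $\|W\|^2$ are $O(\log n)$ on $U_n$ and $O(n)$ everywhere. On $\mathcal A_n$, replacing the posterior by $\langle\cdot\rangle_{n,Z_n}$ thus changes the means of $nK$ and $nK^Q$ and the covariance of $W$ by $O(n\eps_n^3\log n)=o(1)$. The complement of $\mathcal A_n$ contributes $O(1/n)$ in expectation.

By the central limit theorem, $Z_n$ converges in law to $Z\sim N(0,\Sigma)$. Its fourth moments are bounded, so \eqref{eq:growth} gives uniform integrability. Hence all three expectations converge, and $\Gamma=\E[\nabla^2\log\Phi(Z)]$.

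\emph{Step 4: the constant $\lambda+\nu$.} This step adapts Watanabe's two partial integrations \cite{W09,W18}. We have
\[
\frac{d}{d\log s}\log\int e^{-sK+\sqrt s\,z\cdot\Delta}d\pi=-\big\langle sK-\tfrac12z\cdot W\big\rangle_{s,z}.
\]
The right side converges, and the integral equals $\Lambda(s)(\Phi(z)+o(1))=s^{-\lambda+o(1)}$. By l'H\^opital's rule, the limit is $-\lambda$. Hence $\lim_s\langle sK\rangle_{s,z}=\lambda+\frac12z\cdot\nabla\log\Phi(z)$. Gaussian integration by parts, justified by \eqref{eq:growth}, now yields
\[
\lim n\E\,\Et[K]=\lambda+\tfrac12\E[Z\cdot\nabla\log\Phi(Z)]=\lambda+\tfrac12\Tr(\Sigma\Gamma)=\lambda+\nu.
\]

\emph{Step 5: regular models.} By Laplace's method, under $\langle\cdot\rangle_{s,z}$ the vector $h=\sqrt s(\theta-\theta_0)$ converges with all its moments to $N(J^{-1}\zeta,J^{-1})$, where $\zeta_j=z\cdot\partial_j\sigma(\theta_0)$. For $z=Z$ we have $\zeta\sim N(0,I)$. In the limit, $sK^Q$ becomes $\frac12h^TJ^Qh$ and $W$ becomes $\partial_h\sigma(\theta_0)$. Taking means gives \eqref{eq:reg}.
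\end{proof}

\begin{rem}
Suppose that the model is regular and $\sigma_0=\rho$. Then $\Tr(\rho LA)=\Tr A$, and the second derivatives of $\sigma$ are traceless, so $\tilde I^Q=J^Q$. Also $I=J$. The coefficient of $1/n$ in \eqref{eq:G} is then $\frac12\Tr(J^QJ^{-1})$, which is the value used in Section \ref{sec:ex}.
\end{rem}

\end{document}
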